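\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{clconv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Linear convergence of intersection cuts for reverse convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast cuts generated from basic solutions approach the convex hull of $P\setminus C$, where $P\subseteq\R^n$ is a polyhedron and $C$ is an open convex set. For every polytope $P$ and every $C$, rounds of standard intersection cuts from all bases, feasible or not, converge linearly. The error bound halves every $O(n^3)$ rounds, whatever the number of constraints and the shape of $C$. This improves to $O(n^2)$ rounds if $C$ is given by a convex quadratic inequality, and to $O(n^2\log^4 n)$ rounds for every $C$ if redundant inequalities may be added. We prove a lower bound of $\Omega(n^2)$ rounds per halving, which holds even when external intersection cuts and intersection disjunctions are also used. For unbounded polyhedra, basic solutions outside $C$ are indispensable, and we show that they restore linear convergence under a nondegeneracy condition.

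\medskip\noindent\textbf{Keywords:} Mixed-integer nonlinear programming; reverse convex sets; intersection cuts; cutting plane rank; self-concordant barriers
\end{abstract}

\section{Introduction}\label{sec:intro}

Removing an open convex set $C$ from a polyhedron $P\subseteq\R^n$ leaves a \emph{reverse convex set} $P\setminus C$. In mixed-integer nonlinear programming, $P$ is typically a linear relaxation and $C$ is a region known to be infeasible. The strongest convex relaxation that this knowledge supports is $\conv(P\setminus C)$.

The classical tool for approaching this hull is the intersection cut of Tuy \cite{tuy} and Balas \cite{balas71}. It is computed from $n$ constraints of $P$ whose basic solution lies in $C$. These cuts generally do not describe the hull, even if every basis is used. Towle and Luedtke \cite{tl} give a planar example, and they enlarge the supply of cuts by using basic solutions outside $C$, from which they derive \emph{external intersection cuts} and \emph{intersection disjunctions}. Their work raises three questions. Can basic solutions deliver the whole hull? How quickly? Which basic solutions are needed?

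Our main result answers the first two questions for every polytope $P$ and every open convex set $C$. A \emph{round} adds the standard intersection cut of each basis of the current system whose basic solution lies in $C$. Let $D$ be the diameter of $P$, and let $\delta$ be the least distance from a vertex of $P$ in $C$ to the complement of $C$. After $t$ rounds, every remaining point is within distance
\begin{equation}\label{eq:intro}
D\Big(1+\frac D\delta\Big)\exp\Big(-\frac{t}{256\,\nu n^2}\Big)
\end{equation}
of $\conv(P\setminus C)$. One can always take $\nu=n$, and one can take $\nu=k$ if $C$ is defined by $k$ linear or convex quadratic inequalities. The rate depends on neither the number of constraints nor the conditioning of the instance. In fixed dimension, error $\varepsilon$ requires only $(\log(1/\varepsilon))^{O(1)}$ of the cuts.

The factor $n^2$ cannot be improved. For a suitable polytope and a ball, the error after $t$ rounds is at least $\frac14\exp(-O(t/n^2))$, even if redundant inequalities may be added to create more bases. With that freedom, $O(n^2\log^4n)$ rounds per halving suffice for \emph{every} convex set. Thus the worst-case rate is determined up to a constant factor for convex quadratic sets, and up to logarithmic factors for all convex sets when redundant inequalities are allowed.

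Our answer to the third question has three parts. Infeasible bases are essential for a bound like \eqref{eq:intro}. Basic solutions outside $C$ are not needed for polytopes, and the lower bound still holds when all cuts of \cite{tl} are admitted. For unbounded polyhedra, however, standard cuts may make no progress at all. Linear convergence then returns when basic solutions outside $C$ are used, provided no extreme ray of $P$ lies on the boundary of the recession cone of $C$.

Sections~\ref{subsec:lit} and~\ref{subsec:examples} cover earlier work and applications, and Section~\ref{sec:review} fixes our definitions. We prove \eqref{eq:intro} in Section~\ref{sec:main} and improve it with redundant inequalities in Section~\ref{sec:redundant}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:unbounded} treats unbounded polyhedra.

\subsection{Related literature}\label{subsec:lit}

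Hillestad and Jacobsen \cite{hj} and Sen and Sherali \cite{ss87} show that the closed convex hull of a reverse convex set is polyhedral. Several early cutting plane methods for these sets can fail to reach an optimal solution; see \cite{ss85} and the account in \cite[Section~1.1]{tl}. Porembski \cite{porembski} obtains a finite method for concave minimization by modifying the cone from which a cut is derived.

When $C$ is a split set, a single round over all bases gives the hull. This follows from work of Nemhauser and Wolsey \cite{nw}, Balas and Perregaard \cite{bp}, and Andersen, Cornu\'ejols, and Li \cite{acl}. The property already fails for general two-term disjunctions \cite{acl}. Balas and Kis \cite{bk} and Balas and Serra \cite{bs} study the disjunctive cuts that are missed. Balas and Margot \cite{bm} obtain stronger cuts from relaxations with more than $n$ constraints. Theorem~\ref{thm:main} shows what remains true of the result on split sets when $C$ is arbitrary.

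Convergence of iterated closures is proved by Owen and Mehrotra \cite{om}, Del Pia and Weismantel \cite{dw}, Averkov \cite{averkov}, and Bienstock, Chen, and Mu\~noz \cite{bcm}. Those results take the passage from $P$ to $\conv(P\setminus C)$ as a single step and vary the set $C$; see also Qiu and Davarnia \cite{qd} for a recent convergence theorem. We ask instead how that step can itself be carried out with closed-form cuts. We know of no earlier linear rate for this problem.

Our proofs borrow several ideas. The choice of a basis of maximum volume is the device behind Auerbach's lemma and barycentric spanners \cite{ak}. We measure progress with the self-concordant barriers of Nesterov and Nemirovskii \cite{nn}. The closest argument we know is due to Bhardwaj and Narayanan \cite{bn}, who bound split rank using the gap between a convex function and its tangents. Our lower bound tracks a set that survives each round, in the tradition of Cook, Kannan, and Schrijver \cite{cks}.

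\subsection{Motivating examples}\label{subsec:examples}

The following consequences of Theorem~\ref{thm:main} and Corollary~\ref{cor:hull} indicate their range.

Let $P\subseteq[0,1]^n$ be rational, and let $C=\{x:\sum_jx_j(1-x_j)>0\}$ be the open ball circumscribed about the cube. Then $P\setminus C=P\cap\{0,1\}^n$, and the cuts are the original spherical cuts of Balas \cite{balas71}. If the vertex coordinates of $P$ have denominators at most $\Delta$, a fractional vertex has $\sum_jx_j(1-x_j)\ge1/(2\Delta)$, and so $\delta\ge1/(2\Delta\sqrt n)$. Hence this one ball brings any $0$--$1$ program within distance $\varepsilon$ of its integer hull in $O(n^2\log(n\Delta/\varepsilon))$ rounds.

A disjunction of $k$ linear inequalities excludes an open polyhedron $C$ with at most $k$ facets. Every cut from the disjunction is therefore approached by standard intersection cuts, with $O(kn^2)$ rounds per halving. If $C$ has very many facets, as for value functions in bilevel optimization \cite{tl}, the bound $O(n^3)$ still applies.

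Let $f$ be concave and $\Lambda$-Lipschitz on $\R^n$, with minimum $f^*$ over $P$. The set $C=\{x:f(x)>f^*-\varepsilon\}$ yields Tuy's concavity cuts, and $\delta\ge\varepsilon/\Lambda$. Taken from all bases, these cuts make the relaxation empty once $t>256n^3\log(1+\Lambda D/\varepsilon)$. This certifies the lower bound $f^*-\varepsilon$.

Finally, let $S$ be any closed set. Suppose a linear inequality $h\le0$ holds at all points of $P$ within distance $\delta$ of $S$, but not on all of $P$. The open $\delta$-neighborhood of $\{x\in P:h(x)>0\}$ is convex and misses $S$. Cuts from this set, or from any larger $S$-free set, reduce the violation of $h\le 0$ to an $\varepsilon$ fraction of its initial value in $O(n^3\log((2+D/\delta)/\varepsilon))$ rounds.

\section{Intersection cut review}\label{sec:review}

Let $n\ge2$, and let $P=\{x\in\R^n:a_i^\top x\le b_i,\ i=1,\dots,m\}$ be nonempty and pointed. We write $s_i(x)=b_i-a_i^\top x$ for the slacks. A \emph{basis} is a set $B$ of $n$ indices whose vectors $a_i$ are linearly independent; in standard form, these index the nonbasic variables. Its \emph{basic solution} $\bar x$ solves $s_j(\bar x)=0$ for $j\in B$. The basis is \emph{feasible} if $\bar x\in P$.

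The cone $P^B=\{x:s_j(x)\ge0,\ j\in B\}$ contains $P$. Its extreme rays $\bar r^j$, $j\in B$, are given by $a_j^\top\bar r^j=-1$ and $a_i^\top\bar r^j=0$ for $i\in B\setminus\{j\}$. Every $w\in\R^n$ satisfies
\begin{equation}\label{eq:tableau}
w=\bar x+\sum_{j\in B}s_j(w)\,\bar r^j .
\end{equation}
If $\bar x\in C$, let $\beta_j=\sup\{\beta\ge0:\bar x+\beta\bar r^j\in C\}\in(0,+\infty]$. The \emph{standard intersection cut}
\begin{equation}\label{eq:sic}
\sum_{j\in B}\frac{s_j(w)}{\beta_j}\ge1
\end{equation}
holds for all $w\in P^B\setminus C$, where $1/{+\infty}=0$.

\begin{definition}\label{def:round}
Let $P=P_0\supseteq P_1\supseteq\cdots$ be polyhedra, each given by a finite system of inequalities. They form a \emph{sequence of rounds} if, for every $t$, all points of $P_{t+1}$ satisfy \eqref{eq:sic} for every basis of the system for $P_t$ with basic solution in $C$.
\end{definition}

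The definition allows other cuts to be added, and redundant inequalities to be added or discarded, between rounds.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for the open unit ball, and $\recc$ for the recession cone. Logarithms are natural. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

\section{Linear convergence for polytopes}\label{sec:main}

We first recall the facts about barriers that we use. Let $\Omega$ be an open convex set and let $\nu\ge1$. A \emph{$\nu$-barrier} for $\Omega$ is a three times continuously differentiable convex function $F\colon\Omega\to\R$ that tends to $+\infty$ at every boundary point and satisfies
\[
|\nabla^3F(x)[y,y,y]|\le2\|y\|_x^3,\qquad(\nabla F(x)^\top y)^2\le\nu\|y\|_x^2
\]
for all $x\in\Omega$ and $y\in\R^n$. Here $\|y\|_x=(y^\top\nabla^2F(x)y)^{1/2}$ is the \emph{local seminorm}. By \cite[Theorem~2.1.1]{nn},
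\begin{equation}\label{eq:dikin}
\|y\|_x<1\quad\Longrightarrow\quad x+y\in\Omega\ \text{ and }\ \|\cdot\|_{x+y}\ge(1-\|y\|_x)\,\|\cdot\|_x .
\end{equation}
If $q_1,\dots,q_k$ are affine or convex quadratic, then $-\sum_i\log(-q_i)$ is a $k$-barrier for the set where all $q_i$ are negative \cite{nn}. For every bounded $\Omega\subseteq\R^n$, the \emph{universal barrier}
\begin{equation}\label{eq:universal}
F(x)=\log\vol\big((\Omega-x)^\circ\big)
\end{equation}
of \cite{nn}, where ${}^\circ$ denotes the polar, is an $n$-barrier (Lee and Yue \cite{ly}).

Sections~\ref{sec:main} and~\ref{sec:redundant} use the following setting.

\begin{assumption}\label{ass:bounded}
The set $P$ is a polytope of diameter $D$. The affine function $h$ satisfies $h\le0$ on $P\setminus C$, and $H=\max_Ph$ is positive. The number $\delta>0$ satisfies $v+\delta\Ball\subseteq C$ for every vertex $v$ of $P$ with $h(v)>0$.
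\end{assumption}

Such a $\delta$ always exists, because these vertices lie in the open set $C$.

\begin{theorem}\label{thm:main}
Let $\nu=n$, or let $\nu$ be such that $C$ has a $\nu$-barrier. Under Assumption~\ref{ass:bounded}, every sequence of rounds satisfies
\[
h(x)\le\Big(1+\frac D\delta\Big)\exp\Big(-\frac t{256\,\nu n^2}\Big)H\qquad\text{for all }t\ge0\text{ and }x\in P_t .
\]
\end{theorem}

The idea is that a point surviving a round must be the midpoint of a long chord of the previous polytope, with length measured in the local seminorm. A suitable concave function loses a fixed fraction of its value along any such chord. We need three lemmas. The first assigns a basis to every point, without reference to $C$.

\begin{lemma}\label{lem:basis}
Let $R$ be a pointed polyhedron given by a finite system, and let $x\in R$. There is a basis $B$ of the system such that the vectors $y^j=s_j(x)\bar r^j$ satisfy $x\pm y^j\in R$ for all $j\in B$.
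\end{lemma}

\begin{proof}
Let $A_B$ be the matrix with rows $a_j^\top$, $j\in B$. For $\epsilon>0$, choose $B$ to maximize
\[
|\det A_B|\Big/\prod_{j\in B}(s_j(x)+\epsilon).
\]
Replacing row $j$ of $A_B$ by $a_i^\top$ multiplies $|\det A_B|$ by $|a_i^\top\bar r^j|$. Hence $|a_i^\top\bar r^j|(s_j(x)+\epsilon)\le s_i(x)+\epsilon$ for all $i$ and all $j\in B$. Some basis is a maximizer along a sequence $\epsilon\to0$. For that basis, $|a_i^\top y^j|\le s_i(x)$ for all $i$ and $j$.
\end{proof}

The second lemma is a criterion for a basis to cut off $x$. It uses the sublinearity argument of cut-generating functions \cite{ccdlm}, centered at $x$ instead of at the basic solution.

\begin{lemma}\label{lem:cut}
Let $x\in\R^n$, and let $\gamma\colon\R^n\to\R$ be sublinear with $\gamma(w-x)\ge1$ for all $w\notin C$. Let $B$ be a basis with $x\in P^B$, and let $y^j=s_j(x)\bar r^j$. If
\begin{equation}\label{eq:criterion}
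\gamma(\bar x-x)+\sum_{j\in B}\gamma(y^j)<1,
\end{equation}
then $x\notin\clconv(P^B\setminus C)$. If also $\gamma\ge0$, then $\bar x\in C$ and $x$ violates \eqref{eq:sic}.
\end{lemma}

\begin{proof}
Let $\mu=1-\gamma(\bar x-x)$. By \eqref{eq:tableau} and sublinearity, every $w\in P^B\setminus C$ satisfies
\begin{equation}\label{eq:general}
\sum_{j\in B}\gamma(\bar r^j)\,s_j(w)\ge\mu .
\end{equation}
Condition \eqref{eq:criterion} says that $x$ violates \eqref{eq:general}.

Now suppose $\gamma\ge0$. Then $\mu>0$, so $\bar x\in C$. If $\beta_j$ is finite, then $\bar x+\beta_j\bar r^j\notin C$, and \eqref{eq:general} gives $1/\beta_j\le\gamma(\bar r^j)/\mu$. This bound also holds if $\beta_j=+\infty$. Therefore $\sum_js_j(x)/\beta_j\le\sum_j\gamma(y^j)/\mu<1$.
\end{proof}

Given a $\nu$-barrier $F$ for $\Omega$, let $\psi=\exp(-F/(2\nu))$ on $\Omega$, and let $\psi=0$ on its boundary. For $x\in\Omega$, let $\ell_x(w)=\psi(x)+\nabla\psi(x)^\top(w-x)$ be the tangent at $x$.

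\begin{lemma}\label{lem:psi}
The function $\psi$ is continuous and concave on $\cl(\Omega)$. If $x\in\Omega$ and $\|y\|_x\le1/2$, then
\[
\psi(x+y)\le\ell_x(x+y)-\frac{\|y\|_x^2}{64\nu}\,\psi(x).
\]
\end{lemma}

\begin{proof}
Continuity holds because $F$ tends to $+\infty$ at the boundary. For $w\in\Omega$,
\begin{equation}\label{eq:hess}
y^\top\nabla^2\psi(w)y=\psi(w)\Big(\frac{(\nabla F(w)^\top y)^2}{4\nu^2}-\frac{\|y\|_w^2}{2\nu}\Big)\le-\frac{\psi(w)\|y\|_w^2}{4\nu},
\end{equation}
so $\psi$ is concave. Let $w=x+\tau y$ with $\tau\in[0,1]$. By \eqref{eq:dikin}, we have $\|y\|_w\ge\|y\|_x/2$ and $x+2\tau y\in\cl(\Omega)$. The latter gives $\psi(w)\ge\psi(x)/2$ by concavity. Hence \eqref{eq:hess} is at most $-\psi(x)\|y\|_x^2/(32\nu)$, and Taylor's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If a $\nu$-barrier for $C$ is given, let $\Omega=C$. Otherwise, let $\Omega=C\cap(P+\delta\Ball)$ and use \eqref{eq:universal}. In both cases $\Omega\subseteq C$ and $P\cap\Omega=P\cap C$, and $v+\delta\Ball\subseteq\Omega$ for each vertex $v$ with $h(v)>0$. Set $\eta=1/(256\nu n^2)$.

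\emph{Step 1.} We show that some $\theta_0>0$ satisfies
\begin{equation}\label{eq:start}
h\le\theta_0\psi\le(1+D/\delta)H\qquad\text{on }P\cap\Omega .
\end{equation}
Let $\theta_0$ be the largest value of $h(v)/\psi(v)$ over the vertices of $P$ with $h(v)>0$, attained at $v^*$. The polytope $P\cap\{h\ge0\}$ is the closure of $P\cap\{h>0\}$, so it lies in $\cl(\Omega)$. Each of its vertices is a vertex of $P$ or has $h=0$. The convex function $h-\theta_0\psi$ is thus nonpositive at its vertices, and hence on all of it. Where $h<0$, the first inequality of \eqref{eq:start} is trivial.

For $x\in P\cap\Omega$ with $x\ne v^*$, the point $v^*$ lies between $x$ and $v^*-\delta(x-v^*)/\|x-v^*\|\in\cl(\Omega)$. Concavity gives $\psi(v^*)\ge\psi(x)\,\delta/(\delta+D)$. Since $\theta_0\psi(v^*)\le H$, the second inequality follows.

\emph{Step 2.} We show that for any affine function $g$ and any $\theta>0$,
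\begin{equation}\label{eq:step}
g\le\theta\psi\ \text{ on }P_t\cap\Omega\qquad\Longrightarrow\qquad g\le(1-\eta)\theta\psi\ \text{ on }P_{t+1}\cap\Omega .
\end{equation}
Let $x\in P_{t+1}\cap\Omega$, and take the basis given by Lemma~\ref{lem:basis} for $x$ and $P_t$. By \eqref{eq:dikin}, Lemma~\ref{lem:cut} applies with $\gamma=\|\cdot\|_x$. Because $x$ survives the round, \eqref{eq:criterion} fails. As $x-\bar x=\sum_jy^j$, this gives $2\sum_j\|y^j\|_x\ge1$. Shortening the longest $y^j$, we obtain $y$ with
\[
\|y\|_x=\frac1{2n},\qquad x\pm y\in P_t\cap\Omega .
\]
Lemma~\ref{lem:psi} now yields
\[
g(x)=\frac{g(x+y)+g(x-y)}2\le\theta\,\frac{\psi(x+y)+\psi(x-y)}2\le\theta\Big(1-\frac1{256\nu n^2}\Big)\psi(x).
\]

Every $x\in P_t$ with $h(x)>0$ lies in $\Omega$. By \eqref{eq:start} and \eqref{eq:step}, it satisfies $h(x)\le(1-\eta)^t\theta_0\psi(x)\le e^{-\eta t}(1+D/\delta)H$.
\end{proof}

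\begin{corollary}\label{cor:hull}
Let $P$ be a polytope of diameter $D$, and let $\delta>0$ satisfy $v+\delta\Ball\subseteq C$ for every vertex $v$ of $P$ in $C$. Let $\nu$ be as in Theorem~\ref{thm:main}, and consider any sequence of rounds. If $P\setminus C\ne\emptyset$, every point of $P_t$ is within distance \eqref{eq:intro} of $\conv(P\setminus C)$. If $P\setminus C=\emptyset$, then $P_t=\emptyset$ for all $t>256\nu n^2\log(1+D/\delta)$.
\end{corollary}

\begin{proof}
For the first claim, let $x\in P_t$ lie outside the compact set $\conv(P\setminus C)$, and let $x'$ be the nearest point of that set. Apply Theorem~\ref{thm:main} to $h(w)=(x-x')^\top(w-x')/\|x-x'\|$, for which $H\le D$. For the second claim, apply it to $h\equiv1$.
\end{proof}

The number of cuts can grow very quickly from round to round. Most of them can be omitted.

\begin{proposition}\label{prop:size}
Under Assumption~\ref{ass:bounded}, let $\varepsilon\in(0,1)$ and $L=\lceil\log((2+D/\delta)/\varepsilon)\rceil$. There is a list of at most $(mL)^{O(n)}$ standard intersection cuts that, together with $P$, imply $h\le\varepsilon H$. Each comes from a basis made of original inequalities and earlier cuts in the list.
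\end{proposition}

\begin{proof}
Use $\Omega,\psi,\eta,\theta_0$ from the proof of Theorem~\ref{thm:main}, with $\nu=n$. Let $g=h-\varepsilon H/2$ and $Q=P\cap\{g\ge0\}$. When a point of $Q$ is written as a convex combination of the vertices of $P\cap\{h\ge0\}$, those with $h>0$ have total weight at least $\varepsilon/2$. Hence $Q+(\varepsilon\delta/2)\Ball\subseteq\Omega$.

We first approximate $\psi$ on $Q$ by few tangents. Among the $m+1$ slacks of $Q$, discard those that vanish on $Q$, and scale the others to functions $\sigma_i$ with maximum $1$ on $Q$. Averaging maximizers gives $q\in Q$ with $\sigma_i(q)\ge1/(m+1)$ for all $i$. Let
\[
\tau=\frac{\varepsilon}{4(m+1)(1+D/\delta)},\qquad Q^+=\{x\in\aff(Q):\sigma_i(x)\ge-\tau\text{ for all }i\}.
\]
Then $Q^+\subseteq q+(1+(m+1)\tau)(Q-q)\subseteq\Omega$.

Let $\zeta=\eta/4$, and classify the points of $Q$ by the integers $\lfloor\log_{1+\zeta}(1+\sigma_i/\tau)\rfloor$. The classes are determined by $J=O(mn^3(L+\log m))$ halfspaces, so there are at most $(J+1)^n$ of them. If $x$ and $w$ are in the same class, then $x-(w-x)/\zeta\in Q^+$. Hence $\ell(w)\le(1+\zeta)\ell(x)$ for every affine $\ell$ that is nonnegative on $Q^+$. Tangents of $\psi$ have this property, so
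\begin{equation}\label{eq:tangent}
\ell_x(w)\le(1+\zeta)\psi(x)\le(1+\zeta)\ell_w(x)\le(1+\zeta)^2\psi(w).
\end{equation}

Suppose the current polytope $R$ satisfies $g\le\theta\psi$ on $R\cap\Omega$, and pick one point $x$ from each class. By \eqref{eq:step}, the cuts of one round remove the whole convex set $\{w\in R\cap Q:g(w)>(1-\eta)\theta\ell_x(w)\}$. By Helly's theorem, $n+1$ of them already do so. Add only these cuts, for each $x$. By \eqref{eq:tangent}, the bound $g\le\theta\psi$ then holds with $\theta$ multiplied by $(1-\eta)(1+\zeta)^2\le e^{-\eta/2}$. By \eqref{eq:start}, $O(n^3L)$ such steps give $g\le\varepsilon H/2$. As $m>n$, the total number of cuts is $(mL)^{O(n)}$.
\end{proof}

\section{A nearly optimal rate using redundant inequalities}\label{sec:redundant}

Adding redundant inequalities leaves a polytope unchanged but creates new bases. In this way, any translated simplicial cone containing the polytope can generate a cut. This saves almost a factor of $n$ for general convex sets.

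\begin{theorem}\label{thm:redundant}
Under Assumption~\ref{ass:bounded}, let $\varepsilon\in(0,1)$. If finitely many suitable redundant inequalities are added before each round, then standard intersection cuts yield $h\le\varepsilon H$ within
\[
O\Big(n^2\log^4n\,\cdot\,\log\frac{2+D/\delta}\varepsilon\Big)
\]
rounds. The implied constant is absolute.
\end{theorem}

The gain comes from the fact that $\Omega$ extends far beyond the unit ball of the local norm in most directions. We derive this from a theorem of E.~Milman \cite{milman}, which after rescaling reads as follows. Let $W\subseteq\R^n$ be an origin-symmetric convex body whose uniform distribution has covariance $\Sigma_W$, and let $G_W$ be a centered Gaussian vector with covariance $\Sigma_W^{-1}$. Then, for an absolute constant $c_0$,
\begin{equation}\label{eq:milman}
\E\max_{w\in W}w^\top G_W\le c_0\,n\log^2(1+n).
\end{equation}

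\begin{lemma}\label{lem:width}
Let $F$ be the universal barrier of a bounded open convex set $\Omega$. Let $x\in\Omega$, let $\gamma$ be the gauge of $\Omega-x$, and let $G$ be a centered Gaussian vector with covariance $\nabla^2F(x)^{-1}$. Then $\E\gamma(G)\le\omega$, where $\omega=\max\{1,6c_0\log^2(1+n)\}$.
\end{lemma}

\begin{proof}
The function $\gamma$ is the support function of $Z=(\Omega-x)^\circ$. Let $v$ be uniform on $Z$, with covariance $\Sigma$. For small $y$, the map $v\mapsto v/(1-v^\top y)$ takes $Z$ onto $(\Omega-x-y)^\circ$. Changing variables gives
\[
F(x+y)=F(x)+\log\E(1-v^\top y)^{-(n+1)}.
\]
Hence $\nabla^2F(x)=(n+1)(n+2)\E[vv^\top]-(n+1)^2\E[v]\E[v]^\top\succeq n^2\Sigma$.

To apply \eqref{eq:milman}, we replace $Z$ by a radial mean body \cite{ball,gz}. The function $f(w)=\vol(Z\cap(Z+w))/\vol(Z)$ is even and log-concave. By Ball's theorem \cite{ball} on such functions,
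\[
\varrho(u)=\Big((n+2)\int_0^\infty r^{n+1}f(ru)\,dr\Big)^{1/(n+2)}
\]
is the radial function of an origin-symmetric convex body $W$.

The function $f/\vol(Z)$ is the density of the difference of two independent copies of $v$. Polar coordinates therefore give $\int_Www^\top dw=\int ww^\top f(w)\,dw=2\vol(Z)\Sigma$. Since $0\le f\le1$,
\[
\int_0^\infty\big(\mathbf 1[r\le\varrho(u)]-f(ru)\big)\big(\varrho(u)^2-r^2\big)r^{n-1}\,dr\ge0 .
\]
The term with $r^{n+1}$ vanishes by the definition of $\varrho$. Dividing by $\varrho(u)^2$ and integrating over the sphere gives $\vol(W)\ge\int f=\vol(Z)$. Thus $\Sigma_W\preceq2\Sigma$.

Let $u=z-z'$ with $z,z'\in Z$, and let $r\in[0,1]$. Then $Z\cap(Z+ru)\supseteq(1-r)Z+rz$, so $f(ru)\ge(1-r)^n$. It follows that $\varrho(u)^{n+2}\ge\binom{2n+2}n^{-1}\ge4^{-(n+2)}$. Since $0\in Z$, we get $Z\subseteq Z-Z\subseteq4W$.

Finally, $\nabla^2F(x)^{-1}\preceq2n^{-2}\Sigma_W^{-1}$. By Jensen's inequality, enlarging the covariance of a centered Gaussian vector cannot decrease the mean of a convex function of it. So $\E\gamma(G)\le(4\sqrt2/n)\,\E\max_{w\in W}w^\top G_W\le\omega$.
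\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:redundant}]
Use $\Omega=C\cap(P+\delta\Ball)$ with its universal barrier, and set
\[
g=h-\frac{\varepsilon H}2,\qquad\rho=\frac1{17\sqrt n\,\omega},\qquad\eta=\frac{\rho^2}{64n}.
\]
Suppose $g\le\theta\psi$ on $P_t\cap\Omega$, where $\theta>0$, and let $X=\{x\in P_t\cap\Omega:g(x)\ge(1-\eta)\theta\psi(x)\}$. We show that each $x\in X$ is removed by the cut from some simplicial cone containing $P_t$. All lengths and angles below refer to $\|\cdot\|_x$.

\emph{Step 1: a circular cone.} Consider the affine function
\[
\phi(w)=\frac{\theta\ell_x(w)-g(w)}{\eta\theta\psi(x)}.
\]
We have $\phi(x)\le1$. By Lemma~\ref{lem:psi},
\begin{equation}\label{eq:parab}
\phi(w)\ge\|w-x\|_x^2/\rho^2\qquad\text{if }w\in P_t\text{ and }\|w-x\|_x\le2\rho .
\end{equation}
Suppose $w\in P_t$ and $\|w-x\|_x=2\rho\lambda$ with $\lambda\ge1$. Applying \eqref{eq:parab} at $x+(w-x)/\lambda$ gives $\phi(w)-\phi(x)\ge3\lambda$. Hence
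\begin{equation}\label{eq:global}
\|w-x\|_x\le\rho\max\{2,\ \phi(w)-\phi(x)\}\qquad\text{for all }w\in P_t .
\end{equation}

Choose a unit vector $e$ and $k\ge0$ such that $\phi(w)-\phi(x)=k\xi$ whenever $w=x+\xi e+v$ with $v\perp e$. Let $k'=\max\{k,1/\rho\}$. We claim that every $w\in P_t$ satisfies
\begin{equation}\label{eq:circular}
\|v\|_x\le\rho(4+k'\xi).
\end{equation}
For $\xi\ge0$, this follows from \eqref{eq:global}. For $\xi<0$, \eqref{eq:global} gives $\|w-x\|_x\le2\rho$, so $\|v\|_x\le2\rho$ and $\xi/\rho\ge-2$. Moreover $\phi(w)\ge0$ by \eqref{eq:parab}, so $k\xi\ge-1$. Thus $k'\xi\ge-2$, and \eqref{eq:circular} holds again.

\emph{Step 2: a simplicial cone.} The cone \eqref{eq:circular} has apex $\bar x=x-(4/k')e$, with $\|\bar x-x\|_x\le4\rho$. Its section at $\xi=0$ is a ball of radius $4\rho$. Let $u^1,\dots,u^n$ be unit vectors in $e^\perp$ that form a regular simplex centered at $0$. This simplex has inradius $1/(n-1)$. The simplicial cone with apex $\bar x$ and rays
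\[
y^j=\frac1n\big(x-\bar x+4\rho(n-1)u^j\big),\qquad j=1,\dots,n,
\]
therefore contains \eqref{eq:circular}, and with it $P_t$. Also $x=\bar x+\sum_jy^j$.

Let $\gamma$ and $G$ be as in Lemma~\ref{lem:width}, and let $G'$ be the projection of $G$ onto $e^\perp$. Then $\E\gamma(G')\le\omega$ by Jensen's inequality. The length of $G'$ is independent of its direction, and $\E\|G'\|_x\ge\sqrt{2(n-1)/\pi}\ge\sqrt n/2$. So $\gamma$ has mean at most $2\omega/\sqrt n$ on the unit sphere of $e^\perp$. Averaging over orthogonal transformations, we may choose the simplex so that $\sum_j\gamma(u^j)\le2\sqrt n\,\omega$. Since $\gamma\le\|\cdot\|_x$ by \eqref{eq:dikin},
\[
\gamma(\bar x-x)+\sum_j\gamma(y^j)\le8\rho+4\rho\sum_j\gamma(u^j)\le16\sqrt n\,\omega\rho<1 .
\]
By Lemma~\ref{lem:cut}, $\bar x\in C$ and the standard cut from this cone removes $x$.

\emph{Step 3: finitely many cones.} The set $X$ is a closed subset of the polytope $P_t\cap\{g\ge0\}\subseteq\Omega$, so it is compact. Each cut removes an open set, so finitely many cones suffice to remove $X$. Add their defining inequalities and perform a round. Then $g\le(1-\eta)\theta\psi$ on $P_{t+1}\cap\Omega$. By \eqref{eq:start}, we have $g\le\varepsilon H/2$ after $\lceil\eta^{-1}\log(2(1+D/\delta)/\varepsilon)\rceil$ rounds, and $\eta^{-1}=O(n^2\log^4n)$.
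\end{proof}

Finitely many valid inequalities can be treated in the same rounds, by adding the redundant inequalities for all of them.

\section{Lower bounds}\label{sec:lower}

\subsection{Intersection disjunctions and other simple cuts}

We prove the lower bound for a class of cuts that is defined only by the shape of the region removed.

\begin{definition}
Let $R$ be a convex set. A linear inequality $h\le0$ that is valid for $R\setminus C$ is an \emph{$s$-simple cut} for $R$ if $R\cap\{h>0\}$ lies in a polytope $T\subseteq\cl(C)$ defined by at most $n+s$ inequalities.
\end{definition}

Suppose $C$ is bounded and $R$ is full-dimensional. The standard cut from any simplicial cone containing $R$ is $1$-simple. More generally, let $R'\supseteq R$ be defined by $n+s-1$ inequalities. Every inequality valid for $R'\setminus C$ is then $s$-simple, which covers the cuts of \cite{bm} with $s-1$ additional hyperplanes.

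All cuts obtained from the disjunctions of \cite{tl} are $2$-simple in this situation. To see this, consider a basis with $\bar x\notin\cl(C)$, and let $T_0$ be the convex hull of the segments in which the rays of $P^B$ meet $C$. Since $\recc(C)=\{0\}$, each disjunction of \cite{tl} contains $P^B\setminus T_0$. So a cut derived from it and the constraints of $R$ removes only points of $T_0$. If some ray misses $C$, then $T_0$ has empty interior and the cut removes nothing. Otherwise, let ray $j$ enter $C$ at step length $\alpha_j$ and leave it at step length $\beta_j$. Then $T_0$ lies in
\[
T=\Big\{w\in P^B:\sum_{j\in B}\frac{s_j(w)}{\alpha_j}\ge1,\ \sum_{j\in B}\frac{s_j(w)}{\beta_j}\le1\Big\}.
\]
The vertices of $T$ are the entry and exit points, so $T\subseteq\cl(C)$.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $n>5s+12$, and let $C=\Ball$. There is a polytope $P\subseteq\cl(\Ball)$, whose vertices in $C$ have norm $1/2$, with the following property. If $P_0=P$ and each $P_{t+1}$ arises from $P_t$ by adding any family of $s$-simple cuts for $P_t$, then $P_t$ has a point at distance at least
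\[
\frac14\Big(1-\frac{25(s+2)^2}{(n-2)^2}\Big)^{2t}
\]
from $\conv(P\setminus C)$.
\end{theorem}

On this instance, Corollary~\ref{cor:hull} bounds the error by $10\exp(-t/(256n^2))$. For large $n$ and small $\varepsilon$, reaching error $\varepsilon$ therefore takes $\Theta(n^2\log(1/\varepsilon))$ rounds, with or without intersection disjunctions. The hull itself is never reached. The proof rests on the fact that a polytope with few facets is far from round.

\begin{lemma}\label{lem:facets}
Let $T\subseteq\R^d$ be a polytope that is defined by at most $d+q$ inequalities and contains a ball with center $o$ and radius $\rho>0$. Then $T$ has a point at distance at least $\rho d/q$ from $o$.
\end{lemma}

\begin{proof}
Let $\sigma_1,\dots,\sigma_N$ be the nonconstant slacks, scaled so that $\sigma_i(o)=1$. Their gradients have norm at most $1/\rho$. Some vertex $v$ has $\sum_i\sigma_i(v)\ge N$. At least $d$ slacks vanish at $v$, so $\sigma_i(v)\ge N/(N-d)$ for some $i$. Hence $\|v-o\|\ge\rho(\sigma_i(v)-1)\ge\rho d/q$.
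\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write points as $(u,z)\in\R^{n-1}\times\R$. Let $P^*$ be a polytope in $\{z=0\}$ that has its vertices on the unit sphere and contains $\{(u,0):\|u\|\le1/2\}$. Let $P$ be the convex hull of $P^*$ and $(0,\pm1/2)$. Then $P\setminus C$ is the vertex set of $P^*$, so $\conv(P\setminus C)=P^*\subseteq P_t$ for all $t$.

Let $\lambda=25(s+2)^2/(n-2)^2<1$ and $E(a)=\{(u,z):16\|u\|^2+z^2/a^2\le1\}$. We have $E(1/4)\subseteq P$, and $(0,a)\in E(a)$ is at distance $a$ from $P^*$. It therefore suffices to show that $E(a)\subseteq P_t$ implies $E((1-\lambda)^2a)\subseteq P_{t+1}$.

We first show that no $s$-simple cut removes a point of $(1-\lambda)E(a)$. Suppose one does, with associated polytope $T$. Apply the map $(u,z)\mapsto(4u,z/a)$. Then $E(a)$ becomes the closed unit ball, and $T$ lies in the cylinder $\|u\|\le4$. Let $p$ be the unit outer normal of the cut. The cut removes the whole cap $\{w:\|w\|\le1,\ p^\top w\ge1-\lambda\}$, so $T$ contains this cap. Its base has center $o=(1-\lambda)p$ and radius at least $\sqrt\lambda$.

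Let $A$ be an $(n-2)$-dimensional affine subspace through $o$ that is orthogonal to $p$ and to the $z$-axis. Apply Lemma~\ref{lem:facets} to $T\cap A$, with $d=n-2$ and $q=s+2$. It gives a point at distance at least $\sqrt\lambda\,(n-2)/(s+2)=5$ from $o$. But $z$ is constant on $A$, so this distance is at most $4+\|o\|<5$, a contradiction.

Thus, in the original coordinates, $P_{t+1}$ contains both $(1-\lambda)E(a)$ and $P^*$. For every $(u,z)$ of norm at most $1$, it contains the convex combination
\[
(1-\lambda)\cdot(1-\lambda)\Big(\frac u4,az\Big)+\lambda\Big(\frac u2,0\Big)=\Big(\frac{(1+\lambda^2)u}4,\ (1-\lambda)^2az\Big).
\]
These points form an ellipsoid containing $E((1-\lambda)^2a)$.
\end{proof}

\subsection{Feasible bases and several convex sets}

Two planar examples show that Corollary~\ref{cor:hull} needs both infeasible bases and the convexity of the removed region.

\begin{example}\label{ex:feasible}
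Let $C=2\Ball$, and let $P$ be a regular $m$-gon, $m\ge4$, with center $0$ and inradius $1$. Then $P\subseteq C$. By Corollary~\ref{cor:hull}, a number of rounds independent of $m$ makes $P$ empty.

Now allow only feasible bases. Suppose the current polygon is a regular $m$-gon in $C$ with center $0$ and inradius $2\cos\varphi$. The two rays from a vertex leave $C$ at polar angles $\pm(\varphi+\pi/m)$ relative to that vertex. As long as $\varphi+\pi/m<\pi/2$, the $m$ cuts define a regular $m$-gon with inradius $2\cos(\varphi+\pi/m)$. Its circumradius is less than $2\cos\varphi$, so no older inequality belongs to a feasible basis. Since $\varphi$ starts at $\pi/3$, the polygon is nonempty for all $t<m/6$.
\end{example}

\begin{example}
For $\sigma\in\{-1,1\}^2$, let $C_\sigma=\{x:\sigma_1x_1>-\varepsilon,\ \sigma_2x_2>-\varepsilon\}$. Every point has an $\varepsilon$-neighborhood inside one of these four sets. Let $R(\rho)=\{x:|x_1|+|x_2|\le\rho\}$, with $\rho\ge2\varepsilon$. The set $R(\rho)\setminus C_{(1,1)}$ contains
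\[
(\rho-\varepsilon,-\varepsilon),\quad(-\varepsilon,\rho-\varepsilon),\quad(-\rho,0),\quad(0,-\rho),
\]
so its convex hull contains $R(\rho-2\varepsilon)$. The same holds for each $\sigma$ by symmetry. Cuts that use one set at a time therefore need at least $1/(2\varepsilon)$ rounds to make $R(1)$ empty. A single convex set with the same margin needs $O(\log(1/\varepsilon))$.
\end{example}

\section{Unbounded polyhedra and basic solutions outside $C$}\label{sec:unbounded}

If $P=\R^2_+$ and $C=\{x:x_1+x_2>1\}$, the only basic solution lies outside $C$. There is no standard cut, although $\conv(P\setminus C)\ne P$. This is the situation addressed in \cite{tl}. We therefore let every basis contribute.

\begin{definition}
Polyhedra $P=P_0\supseteq P_1\supseteq\cdots$, each given by a finite system, form a \emph{sequence of complete rounds} if $P_{t+1}\subseteq\clconv(P_t^B\setminus C)$ for every $t$ and every basis $B$ of the system for $P_t$.
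\end{definition}

Each set $\clconv(P_t^B\setminus C)$ is a polyhedron \cite{ss87}, so finitely many valid inequalities suffice for a complete round. Our proof uses only the closed-form cuts \eqref{eq:general}. When $\bar x\notin C$, these have a nonpositive right-hand side and draw their strength from recession directions of $C$, as do the inequalities of \cite[Theorem~3]{tl}.

Write $h(x)=c^\top x-d$, and suppose $h\le0$ on $P\setminus C$. Every extreme ray $r$ of $\recc(P)$ with $c^\top r>0$ then lies in $\recc(C)$. We require slightly more.

\begin{assumption}\label{ass:rays}
Every extreme ray $r$ of $\recc(P)$ with $c^\top r>0$ lies in $\interior(\recc(C))$.
\end{assumption}

\begin{theorem}\label{thm:unbounded}
Let $P$ be pointed, and let $h\le0$ on $P\setminus C$. Under Assumption~\ref{ass:rays}, there is a constant $\Gamma=\Gamma(P,C,h)$ such that every sequence of complete rounds satisfies
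\[
h(x)\le\Gamma\exp\Big(-\frac t{2304\,n^3}\Big)(1+\|x\|)\qquad\text{for all }t\ge0\text{ and }x\in P_t .
\]
\end{theorem}

In particular, suppose no extreme ray of $\recc(P)$ lies on the boundary of $\recc(C)$. Then Assumption~\ref{ass:rays} holds for every valid inequality, so complete rounds of valid cuts give $\bigcap_tP_t=\clconv(P\setminus C)$.

\begin{proof}
We may assume that $h$ is positive somewhere on $P$. Then $Q=P\cap\{h\ge0\}\subseteq\cl(C)$ and $\recc(Q)\subseteq\recc(C)$. On $\R^{n+1}$, define the linear functions
\[
\hat h(x,x_0)=c^\top x-dx_0,\qquad p(x,x_0)=x_0+\sum_{i=1}^m(b_ix_0-a_i^\top x).
\]
Because $P$ is pointed, the set
\[
\hat P=\{(x,x_0):x_0\ge0,\ a_i^\top x\le b_ix_0\text{ for all }i,\ p(x,x_0)=1\}
\]
is a polytope. Its vertices are positive multiples of the points $(v,1)$ and $(r,0)$, where $v$ is a vertex of $P$ and $r$ is an extreme ray of $\recc(P)$. Let $\hat Q=\hat P\cap\{\hat h\ge0\}$.

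\emph{Step 1: a domain for the barrier.} Let $V$ be the intersection of $\cl(C)$ with a closed ball that has the vertices of $Q$ in its interior. Let $r^1,\dots,r^k$ be the rays in Assumption~\ref{ass:rays}. Choose $\epsilon>0$ such that $r^l+u-\xi w\in\recc(C)$ for all $l$, all $w\in V$, and all $\|(u,\xi)\|<\epsilon$. Let $K$ be the convex cone generated by $V\times\{1\}$, by $\recc(C)\times\{0\}$, and by the open $\epsilon$-balls about the points $(r^l,0)$.

Any $(x,1)\in K$ has the form $\lambda(w,1)+(q,0)+\sum_l\mu_l(r^l+u^l,\xi_l)$, with $\lambda,\mu_l\ge0$, $w\in V$, $q\in\recc(C)$, and $\|(u^l,\xi_l)\|<\epsilon$. Since $\lambda=1-\sum_l\mu_l\xi_l$,
\[
x=w+q+\sum_l\mu_l(r^l+u^l-\xi_lw)\in\cl(C).
\]
It follows that
\begin{equation}\label{eq:K}
(x,1)\in\interior(K)\quad\Longrightarrow\quad x\in C .
\end{equation}
By construction $\hat Q\subseteq K$, and the vertices of $\hat Q$ with $\hat h>0$ lie in $\interior(K)$. Let $\Omega$ be the intersection of $\interior(K)$, the hyperplane $\{p=1\}$, and an open ball containing $\hat Q$. Then $\hat Q\cap\{\hat h>0\}\subseteq\Omega$ and $\hat Q\subseteq\cl(\Omega)$.

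Define $\psi$ from the universal barrier of $\Omega$ in this $n$-dimensional hyperplane. Checking the vertices of $\hat Q$, as for \eqref{eq:start}, gives $\theta_0>0$ with $\hat h\le\theta_0\psi$ on $\hat P\cap\Omega$.

\emph{Step 2: one round.} For $x\in P$, let $z(x)=(x,1)/p(x,1)\in\hat P$. Suppose $\hat h\le\theta\psi$ on $z(P_t)\cap\Omega$. Let $x\in P_{t+1}$ have $z=z(x)\in\Omega$. Define linear maps $\tau$ and $e$ on $\R^n$ by
\[
\frac{(y,0)}{p(x,1)}=\tau(y)z+e(y),\qquad p(e(y))=0,
\]
and let $\gamma(y)=\|e(y)\|_z-\tau(y)$. This function is sublinear. If $\gamma(y)<1$, then $1+\tau(y)>0$, and $z+e(y)/(1+\tau(y))\in\Omega$ by \eqref{eq:dikin}. That point is a positive multiple of $(x+y,1)$, so $x+y\in C$ by \eqref{eq:K}. Thus Lemma~\ref{lem:cut} applies to $\gamma$.

Take the basis given by Lemma~\ref{lem:basis} for $x$ and $P_t$. Because $x$ survives the complete round, \eqref{eq:criterion} fails. The terms involving $\tau$ cancel, which leaves $2\sum_j\|e(y^j)\|_z\ge1$. Also $|\tau(y^j)|\le1$, because $x\pm y^j\in P$. Multiplying a suitable $y^j$ by a factor in $(0,1/2]$, we obtain $y$ with
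\[
x\pm y\in P_t,\qquad\|e(y)\|_z=\frac1{4n},\qquad|\tau(y)|\le\frac12 .
\]
The points $z_\pm=z(x\pm y)=z\pm e(y)/(1\pm\tau(y))$ satisfy $1/(6n)\le\|z_\pm-z\|_z\le1/2$, so they lie in $\Omega$. Their convex combination with weights $(1\pm\tau(y))/2$ is $z$. Lemma~\ref{lem:psi} therefore gives
\[
\hat h(z)\le\theta\Big(1-\frac1{64\cdot36\,n^3}\Big)\psi(z).
\]

By induction, every $x\in P_t$ with $h(x)>0$ satisfies
\[
h(x)=p(x,1)\,\hat h(z(x))\le p(x,1)\,\theta_0\exp\Big(-\frac t{2304\,n^3}\Big)\max_{\cl(\Omega)}\psi .
\]
Since $p(x,1)$ is affine in $x$, the theorem follows.
\end{proof}

\begin{example}
Assumption~\ref{ass:rays} cannot be dropped. Let $P=[-1,1]\times\R_+$ and $C=\{x:x_2>x_1^2\}$, so that $P\setminus C$ is bounded and $\recc(C)$ is a single ray. For any basis, the directions of $\recc(P^B)$ outside $\recc(C)$ are dense in $\recc(P^B)$. Each is a recession direction of $\clconv(P^B\setminus C)$. Intersecting with these sets therefore never changes the recession cone, and the limit is unbounded.
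\end{example}

\section{Discussion and future work}

Our results bound the number of rounds. They do not give a polynomial-time algorithm in variable dimension, where the problem includes $0$--$1$ programming. They do suggest where to look for cuts. Lemma~\ref{lem:basis} attaches a possibly infeasible basis to every point of the relaxation, and Example~\ref{ex:feasible} shows that these bases can be far more effective than feasible ones. A computational study could test such bases at points near an optimal vertex. Theorem~\ref{thm:lower} is a worst-case statement, so it leaves room for intersection disjunctions to help on particular polytopes.

Two quantitative questions remain. For general $C$ without added redundant inequalities, the worst-case number of rounds per halving lies between $\Omega(n^2)$ and $O(n^3)$, and we do not know its order. Also, the polytope of Theorem~\ref{thm:lower} has exponentially many facets. It is open whether the same lower bound holds for polytopes with polynomially many.

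\end{document}
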